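# A Short Convergence Proof for Inertial Forward-Backward and Mid-Point Methods for Infinitely Many Accretive Mappings, under a Sharp Parameter Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wei, Shang and Agarwal stated strong convergence theorems for two inertial forward-backward projection algorithms, one explicit and one of mid-point type, with weights $\omega_{n,i}$ and step sizes $s_{n,i}$. As printed, both theorems are false: the iterates converge, but the limit need not be a common zero point. We prove their full conclusions under one additional condition, namely $\limsup_{n\to\infty}\omega_{n,i}s_{n,i}>0$ for each $i$. The condition is sharp, since all weights and step sizes that violate it admit a counterexample on the real line. The proof has three steps and rests on the variance identity for convex combinations. It uses no weak topology, no convergence of sets and no description of the fixed points of an averaged mapping.

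**Keywords:** m-accretive mapping; $\mu$-inversely strongly accretive mapping; shrinking projection method; inertial algorithm; mid-point method

**MSC:** 47H05; 47H09

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $\to$ means convergence in norm. We write $P_K(x)$ for the unique point of a set $K$ nearest to $x$. It exists whenever $K$ is non-empty, closed and convex.

A possibly multi-valued mapping $B$ on $H$ is *m-accretive* if $\langle y-y',b-b'\rangle\ge0$ for all $b\in By$ and $b'\in By'$, and $I+sB$ is onto for every $s>0$. Given $\mu>0$, a mapping $A:H\to H$ is *$\mu$-inversely strongly accretive* if $\langle x-x',Ax-Ax'\rangle\ge\mu\|Ax-Ax'\|^2$ for all $x,x'$. Such an $A$ is continuous, by the Cauchy–Schwarz inequality. For countably many pairs of such mappings, consider the problem of finding $u\in H$ with

$$0\in A_iu+B_iu,\qquad i\in\mathbb N. \tag{1}$$

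In 2008, Takahashi, Takeuchi and Kubota [1] introduced the shrinking projection method for a non-expansive mapping $T$ with a fixed point:

$$\begin{cases} w_n=\alpha_nu_n+(1-\alpha_n)Tu_n,\\ C_1=H,\quad C_{n+1}=\{p\in C_n:\|w_n-p\|\le\|u_n-p\|\},\\ u_{n+1}=P_{C_{n+1}}(u_1).\end{cases} \tag{2}$$

If $0\le\alpha_n\le a<1$, it converges to the fixed point nearest to $u_1$. Kimura and Takahashi [2] analysed such methods through Mosco convergence of sets, and Kimura [3] allowed inexact projections. Bauschke, Chen and Wang [4] gave a direct Cauchy sequence proof for exact projections.

In 2015, Lorenz and Pock [5] proved weak convergence of an inertial forward-backward algorithm for a single pair $(A,B)$. Strongly convergent projection versions followed in [6,7].

In 2019, Wei, Shang and Agarwal [8] proposed algorithms (5) and (9) below for problem (1). Their main results, Theorems 1 and 2 of [8], assert convergence to the solution nearest to $u_1$. The proofs take nine and ten steps. They use Mosco convergence, Tsukada's theorem on projections, Xu's uniform convexity inequality, Bruck's theorem on convex combinations and Opial's condition. The statements, however, let the weight $\omega_{n,i}$ or the step size $s_{n,i}$ of a pair tend to zero, and then they can fail. The missing hypothesis is

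$$\limsup_{n\to\infty}\,\omega_{n,i}s_{n,i}>0\quad\text{for each } i\in\mathbb N. \tag{R}$$

It holds, for instance, when $\omega_{n,i}$ and $s_{n,i}$ do not depend on $n$.

In 2026, Uba [9] used a Cauchy sequence argument for an inertial method with exact retractions and a sequence of mappings. There, the passage from the residual of the sequence to the individual fixed point problems is a hypothesis, the NST-condition. For (1), this passage is exactly what has to be proved.

This paper has three aims: (1) to give a short, self-contained proof of Theorem 1 of [8] under (R); (2) to obtain Theorem 2 of [8] under (R) by the same proof; (3) to show that no weaker condition on the weights and step sizes suffices. Apart from (R), no hypothesis of those theorems is added or strengthened.

We need two classical facts, and we prove both.

**Lemma 1** (variance identity). *Let $\{a_j\}\subset H$ be a bounded countable family and let $a=\sum_jt_ja_j$, where $t_j\ge0$ and $\sum_jt_j=1$. Then, for every $p\in H$,*

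$$\|a-p\|^2+\sum_jt_j\|a_j-a\|^2=\sum_jt_j\|a_j-p\|^2. \tag{3}$$

**Proof.** Expand $\|(a_j-a)+(a-p)\|^2$ and use $\sum_jt_j(a_j-a)=0$. $\square$

**Lemma 2.** *Let $A$ be $\mu$-inversely strongly accretive, let $B$ be m-accretive and let $0<s\le2\mu$. Then $T=(I+sB)^{-1}(I-sA)$ is a non-expansive mapping of $H$ which fixes every zero point of $A+B$. In particular, taking $A=0$, the resolvent $(I+B)^{-1}$ is non-expansive.*

**Proof.** The relation $y\in Tx$ means that

$$y+sb=x-sAx\quad\text{for some } b\in By. \tag{4}$$

Such a $y$ exists because $I+sB$ is onto. If $-Ax\in Bx$, then $y=x$ is one. For two triples $(x,y,b)$ and $(x',y',b')$ satisfying (4),

$$\begin{aligned}\|y-y'\|^2&\le\|y-y'+s(b-b')\|^2=\|x-x'-s(Ax-Ax')\|^2\\&\le\|x-x'\|^2-s(2\mu-s)\|Ax-Ax'\|^2\le\|x-x'\|^2.\end{aligned}$$

So $T$ is single-valued and non-expansive. $\square$

## 2. Convergence of the Inertial Forward-Backward Algorithms

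The following assumptions are in force from now on:

1. $A_i:H\to H$ is $\mu_i$-inversely strongly accretive and $B_i$ is m-accretive, for $i\in\mathbb N$;
2. the sets $Z_i=(A_i+B_i)^{-1}0$ have non-empty intersection $Z$;
3. $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\alpha_n+\beta_n+\gamma_n=1$;
4. $\omega_{n,i}\in(0,1)$ and $\sum_{i=1}^\infty\omega_{n,i}=1$;
5. $\sigma_n>0$, $s_{n,i}>0$, $e_n\in H$, and $\{k_n\}$ is a bounded real sequence.

We write $T_{n,i}=(I+s_{n,i}B_i)^{-1}(I-s_{n,i}A_i)$.

### *2.1. The Inertial Forward-Backward Projection Algorithm*

**Theorem 1.** *Consider the algorithm*

$$\begin{cases} u_0,u_1\in H,\quad C_1=H,\\ v_n=u_n+k_n(u_n-u_{n-1}),\\ w_n=\alpha_nu_n+\beta_n\sum_{i=1}^\infty\omega_{n,i}T_{n,i}v_n+\gamma_ne_n,\\ C_{n+1}=\{p\in C_n:\|w_n-p\|^2\le(1-\gamma_n)\|u_n-p\|^2+\gamma_n\|e_n-p\|^2\\ \qquad\qquad+k_n^2\|u_n-u_{n-1}\|^2-2\beta_nk_n\langle u_n-p,u_{n-1}-u_n\rangle\},\\ Q_{n+1}=\{p\in C_{n+1}:\|u_1-p\|^2\le\|P_{C_{n+1}}(u_1)-u_1\|^2+\sigma_{n+1}\},\\ u_{n+1}\in Q_{n+1},\quad n\in\mathbb N.\end{cases} \tag{5}$$

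*Assume that (i) $s_{n,i}\le2\mu_i$; (ii) $\sigma_n\to0$ and $\gamma_n\to0$; (iii) $\inf_n\beta_n>0$; (iv) $\{e_n\}$ is bounded.*

*Then the algorithm is well-defined and $u_n\to u=P_C(u_1)$, where $C=\bigcap_{m=1}^\infty C_m$. The limit belongs to $Z_i$ for every $i$ with $\limsup_n\omega_{n,i}s_{n,i}>0$. If (R) holds, then*

$$u_n\to P_C(u_1)=P_Z(u_1)\in\bigcap_{i=1}^\infty(A_i+B_i)^{-1}0.$$

**Proof.** Put $y_{n,i}=T_{n,i}v_n$, and let $\Phi_n(p)$ be the right-hand side of the inequality defining $C_{n+1}$. Expanding $\|v_n-p\|^2$ shows that

$$\Phi_n(p)=\alpha_n\|u_n-p\|^2+\beta_n\|v_n-p\|^2+\gamma_n\|e_n-p\|^2+(1-\beta_n)k_n^2\|u_n-u_{n-1}\|^2. \tag{6}$$

**Step 1.** *Each $C_n$ is closed and convex and contains $Z$.*

Let $q\in Z$. By Lemma 2, $\|y_{n,i}-q\|\le\|v_n-q\|$ for all $i$. So the series in (5) converges, and $w_n$ is a convex combination of the bounded family $u_n,e_n,y_{n,1},y_{n,2},\dots$ Apply (3) with $p=q$ and keep one term of the sum on the left. By (6),

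$$\|w_n-q\|^2+\beta_n\omega_{n,i}\|y_{n,i}-w_n\|^2\le\Phi_n(q),\qquad q\in Z,\ i\in\mathbb N. \tag{7}$$

In particular, $q$ satisfies the inequality defining $C_{n+1}$. That inequality is affine in $p$, because the terms $\|p\|^2$ cancel. The claim follows by induction. At each stage $P_{C_{n+1}}(u_1)\in Q_{n+1}$, so $u_{n+1}$ can be chosen.

**Step 2.** *$u_n\to u=P_C(u_1)$.*

The distances $d_n=\operatorname{dist}(u_1,C_n)$ increase to a limit $d\le\operatorname{dist}(u_1,C)<\infty$. Since $d_n^2\le\|u_n-u_1\|^2\le d_n^2+\sigma_n$, we have $\|u_n-u_1\|\to d$. For $m\ge n$, the point $(u_m+u_n)/2$ lies in $C_n$. The parallelogram law, which is (3) for two points, therefore gives

$$\|u_m-u_n\|^2\le2\|u_m-u_1\|^2+2\|u_n-u_1\|^2-4d_n^2\to0\qquad(m\ge n\to\infty).$$

So $\{u_n\}$ has a limit $u$. It lies in every $C_n$, and $\|u-u_1\|=d\le\operatorname{dist}(u_1,C)$. Hence $u=P_C(u_1)$.

**Step 3.** *If $\limsup_n\omega_{n,i}s_{n,i}>0$, then $u\in Z_i$.*

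By Step 2, $v_n\to u$. So (6), (ii) and (iv) give

$$\Phi_n(p)\to\|u-p\|^2\quad\text{for every } p\in H. \tag{8}$$

Since $u\in C_{n+1}$, we have $\|w_n-u\|^2\le\Phi_n(u)\to0$. Then (7) and (8), for any fixed $q\in Z$, yield

$$\beta_n\omega_{n,i}\|y_{n,i}-w_n\|^2\le\Phi_n(q)-\|w_n-q\|^2\to0.$$

Pass to a subsequence on which $\omega_{n,i}s_{n,i}\ge c>0$. On it, $\omega_{n,i}\ge c/(2\mu_i)$ and $s_{n,i}\ge c$. The first bound and (iii) give $y_{n,i}\to u$. The second then gives

$$b_n:=\frac{v_n-y_{n,i}}{s_{n,i}}-A_iv_n\to-A_iu.$$

By (4), $b_n\in B_iy_{n,i}$, that is, $y_{n,i}=(I+B_i)^{-1}(y_{n,i}+b_n)$. The resolvent is continuous, so $u=(I+B_i)^{-1}(u-A_iu)$. This says that $u\in Z_i$.

Finally, under (R) we have $u\in Z\subset C$. As $u$ is the unique point of $C$ nearest to $u_1$, it is also the unique such point of $Z$. $\square$

**Remark 1.** Algorithm (5) is algorithm (10) of [8]. There it is also assumed that $s_{n,i}\le\mu_i$, that $0\le k_n\le k<1$ and that each $B_i$ is single-valued and everywhere defined. None of these restrictions is needed.

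**Remark 2.** The ingredients of the proof are known. Step 2 is the textbook proof of the projection theorem, and it is the inexact counterpart of the Cauchy argument in [4]. The idea of separating the members of a countable convex combination by a convexity remainder appears in Chang, Kim and Wang [10]. Their remainder compares two members of the combination. Ours compares a member with the mean $w_n$, so no lower bound on $\alpha_n$ is required.

The simplification lies in using (7) twice. The shortest earlier route known to us, that of [4,9], proves $Z\subset C_n$, the Cauchy property and the decay of a residual, and then invokes a closedness hypothesis. For (1), that hypothesis would need a separate proof for the varying mappings $\sum_i\omega_{n,i}T_{n,i}$. Here, the inequality that proves $Z\subset C_n$ already controls each $y_{n,i}$, so neither the residuals nor the fixed points of those mappings are examined.

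### *2.2. The Mid-Point Inertial Forward-Backward Projection Algorithm*

**Theorem 2.** *Let $f,F:H\to H$ be continuous, let $\lambda\in\mathbb R$ and let $\delta_n\to0$. Put $\theta_n=\frac{2\alpha_n+\beta_n}{2-\beta_n}$, so that $1-\theta_n=\frac{2\gamma_n}{2-\beta_n}$. Consider the algorithm*

$$\begin{cases} u_0,u_1\in H,\quad z_0=u_0,\quad C_1=H,\\ z_n=\delta_n\lambda f(u_n)+(I-\delta_nF)u_n,\\ v_n=z_n+k_n(z_n-z_{n-1}),\\ w_n=\alpha_nv_n+\beta_n\sum_{i=1}^\infty\omega_{n,i}T_{n,i}\big(\frac{v_n+w_n}{2}\big)+\gamma_ne_n,\\ C_{n+1}=\{p\in C_n:\|w_n-p\|^2\le\theta_n\|z_n-p\|^2+(1-\theta_n)\|e_n-p\|^2\\ \qquad\qquad+\theta_nk_n^2\|z_n-z_{n-1}\|^2-2\theta_nk_n\langle z_n-p,z_{n-1}-z_n\rangle\},\\ u_{n+1}\in Q_{n+1},\quad n\in\mathbb N,\end{cases} \tag{9}$$

*with $Q_{n+1}$ as in (5). Under (i)–(iv), all conclusions of Theorem 1 hold for (9). In particular, if (R) also holds, then $u_n\to P_C(u_1)=P_Z(u_1)$.*

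**Proof.** As in Step 1, the series in (9) converges at every argument. By Lemma 2, the right-hand side of the equation for $w_n$ is a $\beta_n/2$-contraction in $w_n$. So Banach's fixed point theorem determines $w_n$ uniquely.

Put $x_n=(v_n+w_n)/2$ and $y_{n,i}=T_{n,i}x_n$. The right-hand side of the inequality defining $C_{n+1}$ is now

$$\Phi_n(p)=\theta_n\|v_n-p\|^2+(1-\theta_n)\|e_n-p\|^2, \tag{10}$$

so that inequality is again affine in $p$. For $q\in Z$,

$$\|y_{n,i}-q\|^2\le\|x_n-q\|^2\le\tfrac12\|v_n-q\|^2+\tfrac12\|w_n-q\|^2.$$

Substituting this into (3) gives

$$\Big(1-\frac{\beta_n}2\Big)\|w_n-q\|^2+\beta_n\omega_{n,i}\|y_{n,i}-w_n\|^2\le\Big(\alpha_n+\frac{\beta_n}2\Big)\|v_n-q\|^2+\gamma_n\|e_n-q\|^2.$$

Dividing by $1-\beta_n/2\in(0,1)$, we obtain (7). Hence Steps 1 and 2 apply, and $u_n\to u=P_C(u_1)$.

By continuity, $z_n-u_n=\delta_n(\lambda f(u_n)-Fu_n)\to0$, so $v_n\to u$. Since $\theta_n\to1$, (10) gives (8). As before, $w_n\to u$, and therefore $x_n\to u$. The rest of Step 3 applies, with $x_n$ in place of $v_n$ in the definition of $b_n$. $\square$

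**Remark 3.** Algorithm (9) is algorithm (16) of [8], where $\lambda>0$, $f$ is a contraction and $F$ is a strongly positive bounded linear operator.

### *2.3. Necessity of Condition (R)*

**Theorem 3.** *Let $\{\mu_i\}$, $\{\omega_{n,i}\}$ and $\{s_{n,i}\}$ satisfy (i) but not (R). Then the remaining data can be chosen in $H=\mathbb R$, satisfying the standing assumptions and (ii)–(iv), so that $Z=\{0\}$ while both (5) and (9) generate $u_n\equiv1$ with exact projections.*

**Proof.** Choose $j$ with $\omega_{n,j}s_{n,j}\to0$. Let $A_i=0$ for all $i$, let $B_j=I$, and let $B_i=0$ for $i\ne j$. Then $Z=\{0\}$ and

$$\sum_{i=1}^\infty\omega_{n,i}T_{n,i}x=(1-\varepsilon_n)x,\qquad\varepsilon_n=\frac{\omega_{n,j}s_{n,j}}{1+s_{n,j}}\in(0,1),\qquad\varepsilon_n\to0.$$

Take

$$\alpha_n=\frac{1-\varepsilon_n}2,\quad\beta_n=\frac12,\quad\gamma_n=\frac{\varepsilon_n}2,\quad e_n=2,\quad k_n=0,\quad\sigma_n=\frac1n,\quad u_0=u_1=1.$$

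For (9), also take $f\equiv1$, $F=I$, $\lambda=1$ and $\delta_n=1/(n+1)$.

Suppose that $u_n=1\in C_n$. Then $v_n=1$. Since $\alpha_n+\beta_n(1-\varepsilon_n)+2\gamma_n=1$, we get $w_n=1$ in both algorithms. By (6) or (10), $\Phi_n(1)\ge0$, so $1\in C_{n+1}$. Hence $u_{n+1}=P_{C_{n+1}}(1)=1$, and induction completes the proof. $\square$

**Remark 4.** With $\omega_{n,i}=2^{-i}$, $s_{n,i}=1/n$ and $\mu_i=1$, these data satisfy every hypothesis printed in Theorems 1 and 2 of [8]. The gap is in Step 8 of the first proof and Step 9 of the second. There, Opial's condition is applied with the comparison point $\sum_i\omega_{n,i}T_{n,i}u$, which depends on $n$ and may tend to $u$.

The failure does not depend on non-zero errors. In (5), take instead $e_n=0$, $\beta_n=1/4$, $\gamma_n=\varepsilon_n/4$ and $\alpha_n=1-\beta_n-\gamma_n$. Then $u_n=1$ gives $|w_n-1|^2=\varepsilon_n^2/4\le\gamma_n=\Phi_n(1)$, so again $u_n\equiv1$.

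### *2.4. Relationship with Variational Inequalities*

Theorem 3 of [8] concerns a further variant, which includes a variational inequality and uses extragradient steps $\lambda_n\to0$. We do not reprove it, because it fails even under (R).

**Example 1.** In algorithm (23) of [8], let $H=K=\mathbb R$, $A_i=B_i=0$, $T=I$ and $k_n=e_n=0$. The variational inequality has the single solution $0$. For any $\omega_{n,i}$ and $s_{n,i}$, the algorithm reads

$$\begin{cases}y_n=(1-\lambda_n)u_n,\qquad w_n=\alpha_ny_n+\beta_n(u_n-\lambda_ny_n),\\ C_{n+1}=\{p\in C_n:|w_n-p|^2\le\alpha_n|y_n-p|^2+\beta_n|u_n-p|^2+\gamma_np^2\},\end{cases}$$

with $u_{n+1}\in Q_{n+1}$ as in (5). Take $\lambda_n=\gamma_n=1/(n+4)$, $\beta_n=1/2$ and $u_1=1$. If $u_n=1\in C_n$, then $0\le1-w_n\le2\gamma_n$. So $|w_n-1|^2\le\gamma_n$ and $1\in C_{n+1}$. Exact projections therefore give $u_n\equiv1$.

## 3. Applications

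In Section 3 of [8], a capillarity system is written in the form (1) in $L^2(\Omega)$, with each $A_i$ a translation. For such problems, one index in (R) is enough.

**Corollary 1.** *Let $A_ix=x-g_i$ with $g_i\in H$ and $\mu_i=1$. Assume (i)–(iv), and suppose that $\limsup_n\omega_{n,j}s_{n,j}>0$ for at least one $j$. Then $Z$ is a single point, and the sequences of Theorems 1 and 2 converge to it.*

**Proof.** Each $Z_i=\{(I+B_i)^{-1}g_i\}$ is a singleton. Since $Z\ne\emptyset$, we have $Z=Z_j$. By Theorems 1 and 2, the limit lies in $Z_j$. $\square$
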